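# The Preview Needed to Attain the Non-Causal Gain with Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much disturbance preview is needed to match, with no loss, the worst-case performance of the optimal non-causal controller. The plant is linear and time-varying, and the disturbance enters every state. The cost is strongly convex, and smooth along the directions used by some stabilizing linear feedback. This allows convex input constraints on a stable plant. We construct a controller whose $\ell_2$ gain equals the non-causal gain $\gamma_{nc}$, using at most $36\sigma\gamma_{nc}(1+\ln(g/\gamma_{nc}))$ steps of preview. Here $\sigma$ bounds the plant matrices and $g$ is the gain of the stabilizing feedback, weighted by the curvature of the cost. The bound does not involve the dimension or the time horizon, and its worst-case order is optimal for $g\ge2\gamma_{nc}$. On networks with separable costs and a local stabilizing feedback, the controller uses only a bounded neighborhood of each node. A second controller has both the optimal gain and exponentially small regret. Without smoothness, the optimal gain still converges exponentially once it is finite, but it may never reach its limit.

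## I. INTRODUCTION

This paper concerns the worst-case value of disturbance preview for discrete-time linear systems with convex costs. The benchmark is the non-causal controller, which knows the whole disturbance in advance. Liu and Seiler [1] proved, for linear time-invariant (LTI) plants with quadratic costs, that the optimal $p$-step preview gain $\gamma_{\infty,p}$ tends to the non-causal gain $\gamma_{nc}$. They also proved that the optimal regret tends to zero. A designer choosing a preview sensor needs to know more: whether a finite range loses anything, how long that range must be, and whether one controller can serve both objectives.

In the LTI quadratic case, it is known that $H_\infty$ performance can saturate at a finite preview. Mirkin and Meinsma [2] characterized this effect for the dual problem of continuous-time fixed-lag smoothing. Riccati and factorization methods determine the preview needed for a given level [3], [4]. A finite saturation time was also found for a one-state problem with a rate limit [5]. These analyses depend on quadratic structure or on an explicit solution. For a general convex cost there is no spectral factorization, and the game against the disturbance need not be concave.

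The guarantees for more general costs are approximate. Receding-horizon methods have exponentially small regret for smooth, strongly convex, unconstrained problems [6], [7], and competitive ratio $1+O(\alpha^p)$ for some $\alpha<1$ [7]. For a wider class of costs, [8] obtains a gain within a constant factor of an oracle level. Each of these bounds leaves a gap at every finite $p$. Without preview, [9] bounds the regret of the $H_\infty$ controller by the distance to the worst-case disturbance, and [10] gives closed-form laws for convex costs that satisfy a compatibility condition.

The situation is similar for networks. Restricting each node to a neighborhood causes an exponentially small loss in linear quadratic regulation [11]. Exactly optimal local $H_\infty$ laws are known for special classes, such as plants with a symmetric Hurwitz state matrix [12].

We show that the gap can be closed without quadratic structure or time invariance. We assume a strongly convex cost and a disturbance that enters every state, and we establish four results. The first three also need a condition of smoothness and stabilizability (Assumption 2).

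- **(i)** An explicit controller attains $\gamma_{nc}$ exactly, with a dimension-free preview length of optimal worst-case order (Theorems 2 and 3).
- **(ii)** If the plant, cost and stabilizing feedback are local on a graph, then so is this controller. It still attains the gain of the *centralized* non-causal controller (Corollary 1).
- **(iii)** A second controller attains $\gamma_{nc}$, has exponentially small regret, and converges to the non-causal controller (Theorem 4). This extends to general disturbance matrices under an observability condition (Corollary 2).
- **(iv)** Under arbitrary convex constraints and nonsmooth costs, the optimal gain converges exponentially once it is finite (Theorem 5). Exact attainment can then fail.

The mechanism is that a worst-case disturbance is proportional to the costate of the non-causal controller. Such a disturbance therefore reveals the information that a preview controller lacks. For any other disturbance this estimate of the costate is wrong, but the performance bound has slack of the same order as the squared error. A fixed amount of preview shrinks the error until the slack pays for it.

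## II. PROBLEM FORMULATION

Let $\mathbb T$ be a finite or infinite interval of integers, and consider the plant
$$
x(t+1)=A_tx(t)+B_tu(t)+d(t),\qquad t\in\mathbb T, \tag{1}
$$
with $x(t),d(t)\in\mathbb R^{n_x}$, $u(t)\in\mathbb R^{n_u}$ and bounded matrices. If $\mathbb T$ has a first element, the state there is zero. The upper bounds below hold for every $\mathbb T$. The lower bounds and examples use $\mathbb T=\mathbb Z$.

Signals lie in $\ell_2(\mathbb T)$, with norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Define
$$
z(t):=(x(t+1),u(t)),\qquad (Ez)(t):=x(t+1)-A_tx(t)-B_tu(t).
$$
Then (1) reads $Ez=d$. Fix $\sigma\ge\|E\|$, for example $\sigma=1+\sup_t\|[A_t\ \ B_t]\|$. The cost of a trajectory is
$$
L(z):=\sum_{t\in\mathbb T}q_t(z(t)).
$$

**Assumption 1.** Each $q_t:\mathbb R^{n_x+n_u}\to[0,\infty]$ is lower semicontinuous, $q_t(0)=0$, and $q_t(\zeta)-|\zeta|^2$ is convex.

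The modulus of strong convexity is only a normalization. Infinite values encode hard constraints. Since zero is the minimizer, $q_t(\zeta)\ge|\zeta|^2$.

**Definition 1.** A *$p$-step preview controller* $K_p$ is a map $d\mapsto z$ from $\ell_2$ to $\ell_2$ such that $Ez=d$ and $z(t)$ depends only on $d(\tau)$ for $\tau\le t+p$. Its cost is $J(K_p,d):=L(z)$.

This includes the closed-loop map of every stabilizing feedback law with $p$ steps of preview, possibly nonlinear and with memory. The non-causal cost and the optimal gains are
$$
J_{nc}(d):=\inf_{Ez=d}L(z),\qquad
\gamma_{nc}^2:=\sup_{d\ne0}\frac{J_{nc}(d)}{\|d\|^2},\qquad
\gamma_{\infty,p}^2:=\inf_{K_p}\sup_{d\ne0}\frac{J(K_p,d)}{\|d\|^2}.
$$
Clearly $\gamma_{\infty,p}\ge\gamma_{nc}$. Also $J_{nc}(d)\ge\|d\|^2/\sigma^2$, so $\sigma\gamma_{nc}\ge1$.

Exact attainment requires a stabilizing feedback that does not affect the nonsmooth part of the cost.

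**Assumption 2.** The cost splits as $q_t(\zeta)=f_t(\zeta)+c_t(C_t\zeta)$. Here $C_t$ is a matrix, $c_t$ may take the value $+\infty$, and $f_t$ is differentiable with
$$
f_t(\zeta+\xi)\le f_t(\zeta)+\nabla f_t(\zeta)^\top\xi+\xi^\top W_t\xi\qquad\forall\zeta,\xi
$$
for some $W_t\succeq0$. There is an exponentially stabilizing law $u(t)=-K_{x,t}x(t)-K_{d,t}d(t)$, with bounded gains, whose closed-loop map $M:d\mapsto z$ satisfies, for all $d\in\ell_2$,
$$
C_t(Md)(t)=0\quad\forall t,\qquad \sum_t(Md)(t)^\top W_t(Md)(t)\le g^2\|d\|^2 .
$$

Given Assumption 1, this covers the following cases.

1. The plant is stabilizable by bounded linear state feedback, and the gradients $\nabla q_t$ are uniformly Lipschitz. Take $C_t=0$.
2. The plant is exponentially stable, the state cost has a uniformly Lipschitz gradient, and the input has arbitrary convex constraints or nonsmooth penalties. Take zero gains and let $C_t$ select $u$.
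3. The plant is LTI and stabilizable, and the cost is quadratic and time-invariant. Then $g$ is the closed-loop $H_\infty$ norm of any stabilizing static full-information law.

Under Assumption 2, our controllers compute a reference $\bar z=(\bar x,\bar u)$ from a finite window of $d$ and apply
$$
u(t)=\bar u(t)-K_{x,t}\big(x(t)-\bar x(t)\big)-K_{d,t}\,r(t),\qquad r:=d-E\bar z. \tag{2}
$$
The resulting trajectory is $z=\bar z+Mr$. The only feedback loop in (2) is the stable one from Assumption 2.

## III. BACKGROUND: DUALITY AND GRADIENT METHODS

This section collects the two tools used in Section IV. For a costate $\lambda\in\ell_2$, define
$$
h(\lambda):=\max_z\ \{2\langle\lambda,Ez\rangle-L(z)\},\qquad
\phi_d(\lambda):=2\langle\lambda,d\rangle-h(\lambda).
$$
Let $Z(\lambda)$ be the maximizer, and let $D(\lambda):=EZ(\lambda)$. Thus $Z(\lambda)$ is the optimal non-causal response to the disturbance $D(\lambda)$.

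**Lemma 1.** *Let Assumption 1 hold. Then:*

1. *$Z$ is well defined, $Z(0)=0$ and $h(0)=0$. The function $h$ is convex, $\nabla h=2D$, and $D$ is $\sigma^2$-Lipschitz.*
2. *$Z(\lambda)(t)$ and $D(\lambda)(t)$ depend only on $\lambda(t-1),\lambda(t),\lambda(t+1)$.*
3. *$\phi_d(\lambda)\le J_{nc}(d)$ for all $d$ and $\lambda$.*
4. *If Assumption 2 also holds, then $z=Z(\lambda)+M(d-D(\lambda))$ satisfies $Ez=d$ and*
$$
L(z)\le\phi_d(\lambda)+g^2\|d-D(\lambda)\|^2. \tag{3}
$$

The proof is in the Appendix. Setting $\lambda=0$ in (3) gives $\gamma_{nc}\le\gamma_{\infty,0}\le g$.

By item 2, each evaluation of $\nabla h$ uses one step of preview. The idea of exchanging preview steps for gradient iterations appears in [6], where it is applied to the primal problem. We use the following known method.

**Theorem 1** ([13]–[15]). *Let $F$ be a convex function on a real Hilbert space, with a $\Lambda$-Lipschitz gradient and a minimizer $w^*$. For each $N\ge1$, there is a method that starts at any $w^0$, evaluates $\nabla F$ at $2N$ points, and returns $w^+$ with*
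$$
\|\nabla F(w^+)\|^2\le\frac{8\Lambda^2\|w^0-w^*\|^2}{(N+1)^4}. \tag{4}
$$
*Every evaluation point, and $w^+$, is a linear combination of $w^0$ and earlier gradients. The coefficients depend only on $N$ and $\Lambda$.*

The first $N$ steps are Nesterov's fast gradient method. They give $w'$ with $F(w')-F(w^*)\le2\Lambda\|w^0-w^*\|^2/(N+1)^2$ [13, Theorem 4.4]. The last $N$ steps are the method OGM-G, which gives $\|\nabla F(w^+)\|^2\le4\Lambda(F(w')-F(w^*))/(N+1)^2$ [14, Theorem 6.1]. The combination is due to [15].

These bounds are stated in finite dimensions. To obtain the Hilbert space version, restrict $F$ to the span of $w^0$, $w^*$, the evaluated gradients and $\nabla F(w^+)$. This changes neither the iterates nor those gradients.

## IV. MAIN RESULTS

We begin with a recursion that splits the disturbance into pieces whose optimal responses are known. Suppose the non-causal controller satisfies
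$$
J_{nc}(d)\le\Gamma(d):=\gamma^2\|d\|^2+\beta\qquad\forall d\in\ell_2, \tag{5}
$$
where $\gamma>0$ and $\beta\ge0$. The main case is $\gamma=\gamma_{nc}$ and $\beta=0$. Letting $\|d\|\to\infty$ shows that $\sigma\gamma\ge1$.

Apply item 3 of Lemma 1 with $d=w$ and $\lambda=\gamma^2w$. Together with (5), this gives
$$
S(w):=\gamma^{-2}\big(h(\gamma^2w)+\beta\big)-\|w\|^2\ge0\qquad\forall w\in\ell_2. \tag{6}
$$
This is an instance of Toland duality [16]. The function $S$ need not be convex.

Set $N:=\lfloor4\sigma\gamma\rfloor$, $\Lambda:=4\sigma^2\gamma^2$ and $d_0:=d$. For $j=0,1,\dots$, apply the method of Theorem 1 to the convex function
$$
\Psi_j(w):=S(w)+2\|w-d_j\|^2,
$$
starting at $d_j$. Call the output $w_j$, and set
$$
z_j:=Z(\gamma^2w_j),\qquad d_{j+1}:=2d_j-Ez_j. \tag{7}
$$
Thus $d_j$ is the midpoint of a disturbance $Ez_j$, whose optimal response is known, and a remainder $d_{j+1}$.

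The recursion is an inexact proximal iteration with an accelerated inner solver, as in [17]. We will average the $z_j$, a familiar way to recover primal solutions from dual methods [18]. The geometric weights in the next lemma make the average consistent with both the dynamics and the bound (5).

**Lemma 2.** *Let Assumption 1 and (5) hold, and let $m_0:=\min\Psi_0\ge0$. Then:*

1. *$z_j(t)$ and $d_{j+1}(t)$ depend only on $d(\tau)$ for $|\tau-t|\le(j+1)(2N+1)$. Moreover, $2N+1\le9\sigma\gamma$.*
2. *$\|d_{j+1}-d_j\|^2\le(19/16)^{j+1}m_0$.*
3. *If $n\ge1$ and $Ey=d_n$, then $z:=\sum_{j=0}^{n-1}2^{-j-1}z_j+2^{-n}y$ satisfies $Ez=d$ and*
$$
L(z)-\Gamma(d)\le2^{-n}\big(L(y)-\Gamma(d_n)\big)-\tfrac{15}{32}\gamma^2m_0. \tag{8}
$$

The proof is in the Appendix. The same number $m_0$ bounds the error in item 2 and supplies the margin in item 3. This is what allows an exact conclusion.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let (5) hold with $\gamma\le g$. There is a controller $K_p$ of the form (2) with*
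$$
p\le36\,\sigma\gamma\,\big(1+\ln(g/\gamma)\big) \tag{9}
$$
*such that $J(K_p,d)\le\gamma^2\|d\|^2+\beta$ for all $d\in\ell_2$. In particular,*
$$
\gamma_{\infty,p}=\gamma_{nc}\qquad\text{for all }p\ge36\,\sigma\gamma_{nc}\big(1+\ln(g/\gamma_{nc})\big),
$$
*and the infimum defining $\gamma_{\infty,p}$ is attained for these $p$.*

*Proof.* Let $n:=2+\lceil4\ln(g/\gamma)\rceil$, and use (2) with
$$
\bar z:=\sum_{j=0}^{n-1}2^{-j-1}z_j+2^{-n}z_n .
$$
By (7), the residual is $r=2^{-n}(d_n-Ez_n)=2^{-n}(d_{n+1}-d_n)$. Item 1 of Lemma 2 shows that $\bar z$ and $r$ need at most $p=(n+1)(2N+1)$ steps of preview. Since $n+1\le4+4\ln(g/\gamma)$, this gives (9).

The closed-loop trajectory $\bar z+Mr$ is the one in item 3 of Lemma 2, with $y=z_n+M(d_n-Ez_n)$. Items 3 and 4 of Lemma 1, the bound (5) and item 2 of Lemma 2 give
$$
L(y)\le\Gamma(d_n)+g^2\|d_{n+1}-d_n\|^2\le\Gamma(d_n)+g^2(19/16)^{n+1}m_0 .
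$$
Substituting into (8),
$$
J(K_p,d)-\Gamma(d)\le\Big[\tfrac{19}{16}\big(\tfrac{19}{32}\big)^ng^2-\tfrac{15}{32}\gamma^2\Big]m_0 .
$$
The number $(32/19)^2$ exceeds both $e$ and $38/15$. Hence $(32/19)^n\ge\frac{38}{15}(g/\gamma)^2$, and the bracket is nonpositive. ∎

If $\gamma>g$, then $M$ meets the bound without preview. The construction solves no Hamilton–Jacobi–Isaacs equation. It needs a valid level $\gamma$, and it does not use $\beta$. We do not address the computation of $\gamma_{nc}$.

The next theorem shows that the order of (9) cannot be improved when $g\ge2\gamma$. Its proof uses the usual interpolation constraint at an unstable pole. See [19] for related bounds in preview tracking.

**Theorem 3.** *For any $1\le\gamma<g$, there is a scalar LTI plant with quadratic cost that satisfies Assumptions 1 and 2 with this $g$ and with $\sigma=4$, and for which*
$$
\gamma_{nc}=\gamma,\qquad\gamma_{\infty,p}\ge g\,e^{-p/\gamma}\quad\forall p\ge0 .
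$$
*Hence $\gamma_{\infty,p}=\gamma_{nc}$ requires $p\ge\gamma\ln(g/\gamma)$.*

*Proof.* Take $q(\zeta)=|\zeta|^2$ and
$$
x(t+1)=ax(t)+bu(t)+d(t),\qquad a=1+\sqrt{\gamma^{-2}-g^{-2}},\quad b=1/g .
$$
The operator $EE^*$ has symbol $|1-ae^{i\omega}|^2+b^2$. Its minimum is $\gamma^{-2}$ and its maximum is at most $10$. Since $J_{nc}(d)=\langle d,(EE^*)^{-1}d\rangle$, we have $\gamma_{nc}=\gamma$. The law $u=-(ax+d)/b$ has gain $g$.

Consider any $K_p$ with finite gain. Its response to $d=0$ is zero. Apply $d(t)=a^{-t}$ for $t\ge0$, with $d(t)=0$ for $t<0$. Then $z(t)=0$ for $t<-p$, so $x(-p)=0$. Since $x\in\ell_2$,
$$
\sum_{t\ge-p}a^{-t}\big(bu(t)+d(t)\big)=0 .
$$
The Cauchy–Schwarz inequality gives $\|d\|^2\le b\,a^p\|d\|\,\|u\|$. The gain is therefore at least $ga^{-p}\ge ge^{-p/\gamma}$. ∎

The recursion (7) is local in space as well as in time.

**Corollary 1.** *In Theorem 2, let $x$, $u$ and $d$ be partitioned over the nodes of a graph. Suppose that $A_t$ and $B_t$ couple only equal or adjacent nodes, that $q_t$ is a sum of node costs, and that $K_{x,t}$ and $K_{d,t}$ couple only nodes within distance $\rho$. Then each node needs only the states within distance $\rho$ and the disturbances within distance $2p+\rho$, with $p$ as in (9). With $\gamma=\gamma_{nc}$, this distributed controller attains the centralized non-causal gain.*

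*Proof.* The operators $E$ and $E^*$ each have a range of one edge, and the maximization defining $Z$ separates over nodes. Each evaluation of $Z$ or $D$ therefore has a range of at most two edges. All other operations in (7) are linear combinations with fixed scalar coefficients. Computing $\bar z$ and $r$ takes $p$ evaluations, and (2) adds $\rho$ edges. ∎

The radius depends on the network only through $\sigma$, $\gamma$, $g$ and $\rho$. Section V shows that exact optimality at a bounded radius can fail without preview.

We next turn to regret. The following theorem bounds it by a small fraction of the slack in any smooth performance bound with a pointwise gradient. That bound need not be quadratic or convex.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $\Gamma:\ell_2\to\mathbb R$ satisfy $J_{nc}\le\Gamma$ and have a $2\gamma^2$-Lipschitz gradient, with $\gamma>0$. Suppose $\nabla\Gamma(d)(t)$ depends only on $d(t)$. For each integer $k\ge1$, there is a controller $K_p$ of the form (2), with $p\le7k\sigma g$, such that*
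$$
\|z-z_{nc}\|^2\le J(K_p,d)-J_{nc}(d)\le10^{-k}\frac{\gamma^2}{g^2}\big(\Gamma(d)-J_{nc}(d)\big)\qquad\forall d\in\ell_2. \tag{10}
$$
*Here $z$ and $z_{nc}$ are the closed-loop and optimal non-causal trajectories. In particular, $J(K_p,d)\le\Gamma(d)$ for all $d$ once $10^k\ge\gamma^2/g^2$.*

*Proof.* Items 3 and 4 of Lemma 1 give $\phi_d(\lambda')\le\phi_d(\lambda)+g^2\|d-D(\lambda)\|^2$ for all $d,\lambda,\lambda'$. Choosing $d=D(\lambda)+(\lambda'-\lambda)/g^2$ yields
$$
h(\lambda')\ge h(\lambda)+2\langle D(\lambda),\lambda'-\lambda\rangle+g^{-2}\|\lambda'-\lambda\|^2 .
$$
Thus $h$ is strongly convex. Adding this inequality to its counterpart with $\lambda$ and $\lambda'$ exchanged gives
$$
\|\lambda-\lambda'\|\le g^2\|D(\lambda)-D(\lambda')\|. \tag{11}
$$

Now fix $d$. The function $\phi_d$ has a unique maximizer $\lambda^*$, and $D(\lambda^*)=d$. Hence $z_{nc}=Z(\lambda^*)$ and $J_{nc}(d)=\phi_d(\lambda^*)$. Let $v:=\frac12\nabla\Gamma(d)$. For every $\delta\in\ell_2$,
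$$
J_{nc}(d)+2\langle\lambda^*,\delta\rangle=\phi_{d+\delta}(\lambda^*)\le\Gamma(d+\delta)\le\Gamma(d)+2\langle v,\delta\rangle+\gamma^2\|\delta\|^2 .
$$
Taking $\delta=(\lambda^*-v)/\gamma^2$ shows that $v$ estimates the costate:
$$
\|\lambda^*-v\|^2\le\gamma^2\big(\Gamma(d)-J_{nc}(d)\big). \tag{12}
$$

Set $\lambda_0:=v$. Obtain $\lambda_{i+1}$ from $\lambda_i$ by applying Theorem 1 to $-\phi_d$, with $\Lambda=2\sigma^2$ and $N=\lfloor3\sigma g\rfloor$. By (11) and (4),
$$
\|\lambda_{i+1}-\lambda^*\|^2\le g^4\|d-D(\lambda_{i+1})\|^2\le\tfrac8{81}\|\lambda_i-\lambda^*\|^2 .
$$
Use (2) with $\bar z=Z(\lambda_k)$. This needs $2Nk+1\le7k\sigma g$ steps of preview, because $\sigma g\ge1$. By (3),
$$
J(K_p,d)-J_{nc}(d)\le g^2\|d-D(\lambda_k)\|^2\le10^{-k}g^{-2}\|\lambda_0-\lambda^*\|^2. \tag{13}
$$
Combining (12) and (13) proves the second inequality in (10). The first follows from strong convexity of $L$ on the affine set $Ez=d$. ∎

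For $\Gamma(d)=\gamma_{nc}^2\|d\|^2$, the inequality $\gamma_{nc}\le g$ turns (10) into
$$
J(K_p,d)\le(1-10^{-k})\,J_{nc}(d)+10^{-k}\,\gamma_{nc}^2\|d\|^2 .
$$
One controller therefore has gain exactly $\gamma_{nc}$, regret at most $10^{-k}\gamma_{nc}^2\|d\|^2$, and competitive ratio at most $1+10^{-k}\sigma^2\gamma_{nc}^2$.

By (10), these optimal controllers also converge to the non-causal controller, uniformly on bounded sets of disturbances. Convergence of $H_\infty$ preview controllers was left as future work in [1]. The present result concerns the family constructed here, rather than the Riccati controller of [1].

Theorem 4 extends to plants in which $d(t)$ is replaced by $B_{d,t}d(t)$, with $B_{d,t}$ bounded. Definition 1 and $J_{nc}$ then use the constraint $Ez=B_dd$, while Assumption 2 still refers to (1). The extension requires the costate to be observable through $B_d^\top$. Let $I_t:=\{\tau\in\mathbb T:|\tau-t|\le\nu\}$.

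**Assumption 3.** There are an integer $\nu\ge0$ and a constant $\kappa$ such that, for every $t$ and all $\lambda,\lambda'\in\ell_2$ with $D(\lambda)=D(\lambda')$ on $I_t$,
$$
|\lambda(t)-\lambda'(t)|^2\le\kappa^2\sum_{\tau\in I_t}\big|B_{d,\tau}^\top(\lambda(\tau)-\lambda'(\tau))\big|^2 .
$$

**Corollary 2.** *Under Assumptions 1–3, Theorem 4 holds for the plant with disturbance matrix $B_{d,t}$, with $p\le\nu+7k\sigma g$ and with $\gamma^2/g^2$ replaced by $4\kappa^2(2\nu+1)\gamma^2/g^2$. In particular, $\gamma_{\infty,p}=\gamma_{nc}$ for all sufficiently large $p$.*

*Proof.* Let $\lambda^*$ maximize $\phi_{B_dd}$. The argument for (12) now gives
$$
\|B_d^*\lambda^*-v\|^2\le\gamma^2\big(\Gamma(d)-J_{nc}(d)\big).
$$
For each $t$, consider minimizing
$$
\mu_t(\lambda):=\Big(\sum_{\tau\in I_t}|B_{d,\tau}^\top\lambda(\tau)-v(\tau)|^2\Big)^{1/2}
$$
over $\lambda\in\ell_2$ with $D(\lambda)=B_dd$ on $I_t$. This problem depends on $d$ only through $I_t$, and $\lambda^*$ is feasible.

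By Assumption 3, every feasible $\lambda$ satisfies $|\lambda(t)-\lambda^*(t)|\le\kappa(\mu_t(\lambda)+\mu_t(\lambda^*))$. Let $\lambda_0(t)$ be a limit point of the values $\lambda(t)$ along a minimizing sequence, chosen as a function of the data on $I_t$. Then $|\lambda_0(t)-\lambda^*(t)|\le2\kappa\mu_t(\lambda^*)$, and so
$$
\|\lambda_0-\lambda^*\|^2\le4\kappa^2(2\nu+1)\|B_d^*\lambda^*-v\|^2 .
$$
Start the iteration of Theorem 4 at this $\lambda_0$, with $B_dd$ in place of $d$, and apply (13). ∎

Finally, we drop Assumption 2 and return to the plant (1). The next result needs no smoothness, controllability or constraint qualification.

**Theorem 5.** *Let Assumption 1 hold, and suppose $\gamma_{\infty,p_0}<\infty$ for some $p_0\geq0$. For every integer $n\ge1$ and every $p\ge p_0+9n\sigma\gamma_{nc}$,*
$$
\gamma_{\infty,p}^2-\gamma_{nc}^2\le2(n+1)^2\big(\tfrac35\big)^n\big(\gamma_{\infty,p_0}^2-\gamma_{nc}^2\big).
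$$

*Proof.* Run (7) with $\gamma=\gamma_{nc}$ and $\beta=0$. Let $y$ be the response to $d_n$ of a $p_0$-step preview controller with finite gain $\gamma'$. By Lemma 2, the trajectory $z$ in item 3 defines a controller with at most $p_0+9n\sigma\gamma_{nc}$ steps of preview, and
$$
L(z)\le\gamma_{nc}^2\|d\|^2+2^{-n}(\gamma'^2-\gamma_{nc}^2)\|d_n\|^2 .
$$
We have $m_0\le\Psi_0(0)=2\|d\|^2$. Item 2 of Lemma 2 and the triangle inequality then give
$$
\|d_n\|\le(1+\sqrt2\,n)(19/16)^{n/2}\|d\| .
$$
Use $19/32<3/5$, and take the infimum over the $p_0$-step controllers. ∎

## V. EXAMPLES

This section gives three examples on $\mathbb T=\mathbb Z$. The first verifies Assumption 3, and the other two mark the limits of the results.

**1. A scalar disturbance with a non-quadratic cost.** Consider the plant used in [1]:
$$
A=\begin{bmatrix}3&1\\-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}3\\-1\end{bmatrix},\qquad B_d=\begin{bmatrix}1\\1\end{bmatrix}.
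$$
Let $q(x,u)=3|x|^2+\varphi(u)$, where $\varphi\ge\varphi(0)=0$, the function $\varphi(u)-u^2$ is convex, and $\varphi'$ is Lipschitz. The pair $(A,B)$ is controllable, so Assumptions 1 and 2 hold.

The input component of $Z(\lambda)(t)$ is a nondecreasing, 1-Lipschitz function of $-B^\top\lambda(t)$. Write $\delta=\lambda-\lambda'$. The equality $D(\lambda)(t)=D(\lambda')(t)$ then reads
$$
(I+AA^\top+3\theta_tBB^\top)\,\delta(t)=A^\top\delta(t+1)+A\,\delta(t-1) \tag{14}
$$
for some $\theta_t\in[0,1]$. If $B_d^\top\delta(\tau)=0$, then $\delta(\tau)=a_\tau(1,-1)^\top$, and (14) becomes
$$
a_{t+1}=-(19+30\theta_t)a_t,\qquad a_{t-1}=(46+78\theta_t)a_t .
$$
These relations at times $t$ and $t+1$ force $a_{t-1}=\dots=a_{t+2}=0$.

Thus (14) at two consecutive times, together with four values of $B_d^\top\delta$, is a nonsingular linear system for every $(\theta_t,\theta_{t+1})\in[0,1]^2$. By compactness, Assumption 3 holds with $\nu=2$. Corollary 2 shows that finite preview attains $\gamma_{nc}$ for every such $\varphi$.

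**2. The smoothness threshold.** For $1\le s<\infty$, consider
$$
x_1(t+1)=d_1(t),\qquad x_2(t+1)=2x_2(t)+u(t)+d_2(t),
$$
$$
q(x,u)=|x|^2+u^2+\big(|x_1|^s+|u|^s\big)^{2/s}.
$$
We claim that finite preview attains $\gamma_{nc}$ if and only if $s\ge2$.

The law $u=-2x_2-d_2$ has finite gain. Every trajectory costs at least $2\|d_1\|^2$. The $\ell_2$ trajectory with $u=0$ has $x_2(t)=-\sum_{k\ge0}2^{-k-1}d_2(t+k)$, and costs at most $2\|d_1\|^2+\|d_2\|^2$. Hence $\gamma_{nc}^2=2$. For $s\ge2$, the gradient of $q$ is Lipschitz and Theorem 2 applies.

Now let $s<2$, and take any $K_p$. Set $d_1(t)=2^{-(t+p)}$ for $t\ge-p$, and zero earlier, so that $\|d_1\|^2=4/3$. Let $d_2$ be an impulse of size $\pm\epsilon$ at time zero. The two responses have the same state at time $-p$ and lie in $\ell_2$. Their inputs therefore satisfy
$$
\sum_{t\ge-p}2^{-t}\big(u^+(t)-u^-(t)\big)=-2\epsilon .
$$
For one of the two signs, $\sum_td_1(t)|u(t)|\ge2^{-p}\epsilon$.

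For $a>0$ and $b\geq0$, we have $(a^s+b^s)^{2/s}\ge a^2+a^2(b/a)^s$. Jensen's inequality with weights $\frac34d_1(t)^2$ then gives
$$
J(K_p,d)-2\|d\|^2\ge\sum_{t\ge-p}d_1(t)^2\Big(\frac{|u(t)|}{d_1(t)}\Big)^s-2\epsilon^2\ge\tfrac34(2^{-p}\epsilon)^s-2\epsilon^2 .
$$
Choose $\epsilon=2^{-(ps+2)/(2-s)}$. The right side equals $\epsilon^2$, and $\|d\|^2\le2$. Therefore
$$
\gamma_{\infty,p}^2-\gamma_{nc}^2\ge\tfrac12\,4^{-(ps+2)/(2-s)}>0\qquad\forall p\ge0 .
$$
Theorem 5 supplies an exponential upper bound, so the gap decays exponentially and never vanishes. For $1<s<2$, the cost is continuously differentiable. Differentiability alone therefore cannot replace the curvature bound in Assumption 2.

**3. Exact locality can require preview.** Take a path graph of any length, with Laplacian $\Delta$, and let $G=I+\Delta$. Then $\|G\|\le5$, $\|G^{-1}\|\le1$, and all entries of $G^{-1}$ are positive. Consider
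$$
x_1(t+1)=Gu(t)+d_1(t),\qquad x_2(t+1)=x_1(t)+d_2(t),\qquad q(\zeta)=|\zeta|^2 .
$$
The law $u=-G^{-1}d_1$ shows that $\gamma_{\infty,0}\le1$.

Take any controller without preview whose gain is at most one. Apply $d_1(0)=a$ and $d_2(1)=b$, with all other disturbance values zero. Then $x(0)=0$, the state $x_1(1)$ does not depend on $b$, and
$$
|x_1(1)+b|^2\le|a|^2+|b|^2\qquad\forall b .
$$
This forces $x_1(1)=0$, that is, $u(0)=-G^{-1}a$. Every optimal controller without preview therefore needs the disturbance at every node to compute the input at any node.

In contrast, the hypotheses of Corollary 1 hold with zero feedback gains, $\sigma=6$ and $g=2$. A preview length and a radius that are independent of the length of the path attain $\gamma_{nc}$.

## VI. CONCLUSIONS

This paper studied the preview needed to attain non-causal worst-case performance for linear time-varying plants with full-state disturbances and strongly convex costs. Under Assumption 2, a preview of order $\sigma\gamma_{nc}(1+\ln(g/\gamma_{nc}))$ suffices, and this order is necessary in the worst case when $g\ge2\gamma_{nc}$. The controller is local whenever the plant, cost and stabilizing feedback are local. A second construction combines the optimal gain with exponentially small regret. Without Assumption 2, a finite optimal gain still converges exponentially, but exact attainment can fail. Nonlinear dynamics, noisy preview, and the sharp preview length for general disturbance matrices are not treated here.

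## APPENDIX

This appendix proves Lemmas 1 and 2.

*Proof of Lemma 1.* Omitting terms outside $\mathbb T$, the adjoint of $E$ is
$$
(E^*\lambda)(t)=\big(\lambda(t)-A_{t+1}^\top\lambda(t+1),\ -B_t^\top\lambda(t)\big).
$$
The maximization defining $h$ separates over time. At time $t$, it maximizes $2\eta^\top\zeta-q_t(\zeta)$ with $\eta=(E^*\lambda)(t)$. By Assumption 1, the maximizer is unique, is 1-Lipschitz in $\eta$, and vanishes at $\eta=0$.

Thus $Z$ maps $\ell_2$ to $\ell_2$ and is $\sigma$-Lipschitz, and $D$ is $\sigma^2$-Lipschitz. Comparison with $\zeta=0$ shows that $L(Z(\lambda))$ is finite. The function $h$ is a supremum of affine functions, and $2D(\lambda)$ is a subgradient at $\lambda$. This subgradient is continuous in $\lambda$, so it is the gradient. This proves item 1.

The value $Z(\lambda)(t)$ depends on $\lambda(t)$ and $\lambda(t+1)$, while $(Ez)(t)$ depends on $z(t-1)$ and $z(t)$. This proves item 2. Item 3 holds because $h(\lambda)\ge2\langle\lambda,d\rangle-L(z)$ whenever $Ez=d$.

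For item 4, put $r=d-D(\lambda)$. Since $EM=I$, we have $Ez=d$. Let $\zeta=Z(\lambda)(t)$ and $\xi=(Mr)(t)$. Since $C_t\xi=0$, the nonsmooth term of the cost is constant on the line $\zeta+\mathbb R\xi$. Optimality of $\zeta$ on that line gives $\nabla f_t(\zeta)^\top\xi=2\eta^\top\xi$. Hence
$$
q_t(\zeta+\xi)\le q_t(\zeta)+2\eta^\top\xi+\xi^\top W_t\xi .
$$
Summing over $t$ gives
$$
L(z)\le L(Z(\lambda))+2\langle\lambda,r\rangle+g^2\|r\|^2 .
$$
Since $L(Z(\lambda))=2\langle\lambda,D(\lambda)\rangle-h(\lambda)$, this is (3). ∎

*Proof of Lemma 2.* By (6),
$$
\Psi_j(w)=\gamma^{-2}\big(h(\gamma^2w)+\beta\big)+\|w\|^2-4\langle w,d_j\rangle+2\|d_j\|^2 ,
$$
and so
$$
\tfrac12\nabla\Psi_j(w)=D(\gamma^2w)+w-2d_j. \tag{15}
$$
The function $\Psi_j(w)-\|w\|^2$ is convex. The gradient of $\Psi_j$ has Lipschitz constant at most $2(\sigma^2\gamma^2+1)\le\Lambda$. Theorem 1 therefore applies.

Each stage evaluates $D$ at $2N$ points to find $w_j$, and once more to find $z_j$ and $d_{j+1}$. By Lemma 1, each evaluation widens the time window by one step on each side. Also, $2N+1\le8\sigma\gamma+1\le9\sigma\gamma$. This proves item 1.

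Let $w_j^*$ minimize $\Psi_j$, and let $m_j:=\Psi_j(w_j^*)$. Since $S\ge0$, we have $\|w_j^*-d_j\|^2\le m_j/2$. Define $e_j:=d_{j+1}-w_j$. By (7) and (15), $e_j=-\frac12\nabla\Psi_j(w_j)$. The bound (4) gives
$$
\|e_j\|^2\le\frac14\cdot\frac{8(4\sigma^2\gamma^2)^2}{(4\sigma\gamma)^4}\cdot\frac{m_j}2=\frac{m_j}{16}. \tag{16}
$$
Strong convexity gives $\Psi_j(w_j)\le m_j+\frac14\|\nabla\Psi_j(w_j)\|^2=m_j+\|e_j\|^2$. Consequently,
$$
\Psi_j(w_j)+2\|e_j\|^2\le\tfrac{19}{16}m_j. \tag{17}
$$
Next, observe that
$$
m_{j+1}\le\Psi_{j+1}(w_j)=S(w_j)+2\|e_j\|^2,
$$
$$
\|d_{j+1}-d_j\|^2\le2\|w_j-d_j\|^2+2\|e_j\|^2 .
$$
Since $S\ge0$, both right sides are at most the left side of (17). Induction on $j$ proves item 2.

For item 3, the definitions of $h$ and $S$ give
$$
\gamma^{-2}\big(L(z_j)-\beta\big)=2\langle w_j,Ez_j\rangle-\|w_j\|^2-S(w_j).
$$
Substitute $Ez_j=2d_j-d_{j+1}$ and complete the squares:
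$$
\begin{aligned}
\gamma^{-2}\big(L(z_j)-\beta\big)+\|d_{j+1}\|^2-2\|d_j\|^2
&=\|d_{j+1}-w_j\|^2-2\|w_j-d_j\|^2-S(w_j)\\
&=\|e_j\|^2-\Psi_j(w_j).
\end{aligned}
$$
By (16) and $\Psi_j(w_j)\ge m_j$, the right side is at most $-\frac{15}{16}m_j$. Therefore
$$
\tfrac12Ez_j+\tfrac12d_{j+1}=d_j,\qquad
\tfrac12L(z_j)+\tfrac12\Gamma(d_{j+1})\le\Gamma(d_j)-\tfrac{15}{32}\gamma^2m_j .
$$
Multiply both relations by $2^{-j}$ and sum over $j=0,\dots,n-1$. The first sum gives $Ez=d$. Since every $m_j\ge0$, the second gives
$$
\sum_{j=0}^{n-1}2^{-j-1}L(z_j)+2^{-n}\Gamma(d_n)\le\Gamma(d)-\tfrac{15}{32}\gamma^2m_0 .
$$
The weights defining $z$ sum to one, so convexity gives
$$
L(z)\le\sum_{j=0}^{n-1}2^{-j-1}L(z_j)+2^{-n}L(y).
$$
Combining the last two inequalities proves (8). ∎
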